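# Stochastic Convex Optimization versus Its Linear Case: A Worst-Case Gap of $d^{1/4}$, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much harder convex objectives can be than linear ones for stochastic gradient methods on $\mathbb R^d$, when the stochastic gradients have bounded second moment in an arbitrary norm. For every norm and compact convex feasible set we construct a prox-function from the Wills functional. After $N\ge 2d^4$ oracle calls, dual averaging with this function is within a factor $O(d^{1/4})$ of the minimax error for linear objectives. Conversely, for every $N\ge d\ge2$ there is a norm on whose unit ball linear objectives have minimax error $O(\sqrt{\ln d/N})$, while every method has error $\Omega((d/\ln N)^{1/4}/\sqrt N)$ on some convex objective. The lower bound uses noise with finite variance but without light tails. We also obtain a sharp finite-dimensional comparison between Rademacher type and martingale type.

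## 1 Problem and Main Result

Chen, Lin and Peña [1] analyze optimal regularized dual averaging (ORDA) for minimizing $\phi=f+h$ over a convex set $\mathcal X$. The regularizer $h$ is known and convex. The convex loss $f$ is accessed through an oracle with $\mathbb E\,G(x,\xi)=f'(x)\in\partial f(x)$, and for $x,y\in\mathcal X$,
$$f(x)-f(y)-\langle f'(y),x-y\rangle\le \tfrac L2\|x-y\|^2+M\|x-y\|,\qquad \mathbb E\|G(x,\xi)-f'(x)\|_*^2\le\sigma^2. \tag{1}$$
Their rate is $O(\tau LV/N^2+(\sigma+M)\sqrt{\tau V/N})$. Here $V$ is the initial Bregman distance of a prox-function and $\tau$ is its quadratic growth constant.

This rate is optimal in the Euclidean case. In another norm it depends on the prox-function, whereas the standard lower bounds on the noise term [2, 3, 4] come from problems that amount to estimating a mean. Two questions arise. How close can the best prox-function come to the cost of mean estimation? When it falls short, can another method do better? We answer both in the worst case over $d$-dimensional geometries.

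Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. Let $\mathcal X$ be compact and convex, scaled to have diameter $2$ in $\|\cdot\|$. A method may be randomized and knows $\mathcal X$ and the norm. It makes $N$ queries in $\mathcal X$, with i.i.d. $\xi_t$, and returns a point of $\mathcal X$.

Let $\mathcal E_{\rm conv}(N)$ be the minimax expected error over convex $f:\mathbb R^d\to\mathbb R$, with $h=0$, and over oracles satisfying $\mathbb E\|G(x,\xi)\|_*^2\le1$ on $\mathcal X$. Let $\mathcal E_{\rm lin}(N)$ be the same quantity for linear $f$. Throughout, $c$ and $C$ are positive absolute constants.

**Theorem 1.**

*(a) For every norm, every $\mathcal X$ and every $N\ge2d^4$,*
$$\mathcal E_{\rm conv}(N)\le 320\,d^{1/4}\,\mathcal E_{\rm lin}(N).$$
*Dual averaging attains this bound.*

*(b) For every $N\ge d\ge2$ there is a norm on $\mathbb R^d$ such that, on its unit ball,*
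$$\mathcal E_{\rm lin}(N)\le C\sqrt{\frac{\ln d}{N}},\qquad \mathcal E_{\rm conv}(N)\ge \frac{c}{\sqrt N}\Big(\frac d{\ln N}\Big)^{1/4}.$$

At $N=2d^4$, the largest possible ratio $\mathcal E_{\rm conv}/\mathcal E_{\rm lin}$ therefore lies between $c\,d^{1/4}/\ln^{3/4}d$ and $320\,d^{1/4}$. In numbers of oracle calls, the gap is $\sqrt d$ up to logarithms.

Part (a) counts oracle calls only, and we make no claim about running time. In part (b) the norm depends on $N$. Its oracle satisfies the variance condition in (1), but is neither light-tailed nor claimed to be the gradient of a convex random loss. We leave the sharp gap under those stronger assumptions open.

The closest earlier work is by Srebro, Sridharan and Tewari [5]. Building on Pisier [6], they show that martingale type governs both online linear optimization and the best prox-function. Mean estimation is governed by Rademacher type instead. The two rates agree in many classical geometries [4], but the two notions of type differ in infinite dimension [7, 8]. In dimension $d$, John's theorem bounds their ratio by $O(\sqrt d)$. We know of no earlier polynomial improvement of this bound, and of no earlier example with a polynomial gap. The Gaussian width bounds of [9] for noisy mirror descent contain the range of the prox-function as a separate factor. Here that range is itself bounded by a Gaussian width.

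We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector, $\varepsilon_i$ for independent random signs, and $s_{\mathcal X}(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle$. Define
$$T=\sup\Big\{\mathbb E\,s_{\mathcal X}\Big(\sum_i\varepsilon_iy_i\Big):\ \sum_i\|y_i\|_*^2\le1\Big\}.$$
When $\mathcal X$ is the unit ball, $T$ is the Rademacher type 2 constant of the dual space, in its first-moment form.

## 2 Proof of Convergence Rate with the Wills Prox-Function

Choose coordinates in which $|y|\le\|y\|_*$ for all $y$, and let $w=\mathbb E\,s_{\mathcal X}(g)$ be the Gaussian width of $\mathcal X$. Define
$$Q(z)=\max_{x\in\mathcal X}\Big\{\langle z,x\rangle-\frac{|x|^2}2\Big\},\qquad \Lambda(\theta)=\ln\mathbb E\,e^{Q(\theta+g)},\qquad \omega=3(\Lambda^*+w), \tag{2}$$
where $\Lambda^*$ is the convex conjugate. The number $e^{\Lambda(0)}$ is the Wills functional of $\mathcal X$, up to a scaling convention [10].

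Let $A_t=t(t+1)/2$ and $x_0=z_0=\arg\min_{\mathcal X}\omega$. For $t\ge1$, accelerated dual averaging computes
$$y_t=\frac{A_{t-1}x_{t-1}+tz_{t-1}}{A_t},\qquad G_t=G(y_t,\xi_t),$$
$$z_t=\arg\min_{x\in\mathcal X}\Psi_t(x),\qquad x_t=\frac{A_{t-1}x_{t-1}+tz_t}{A_t},$$
where $\Psi_t(x)=\sum_{i\le t}i\,(\langle G_i,x\rangle+h(x))+\beta\omega(x)$.

**Theorem 2.** *Assume (1) with $L+M+\sigma>0$, and let $h$ be closed, convex and finite on $\mathcal X$. Set $\beta=4L+(M+\sigma)N^{3/2}/\sqrt{6w}$. Then*
$$\mathbb E\,\phi(x_N)-\phi(x^*)\le\frac{24Lw}{N^2}+5(M+\sigma)\sqrt{\frac wN}. \tag{3}$$

The new ingredient is the following proposition. Conjugates of log-Laplace transforms are also used in the entropic barrier [11]. The Wills functional appears in [12] as the minimax regret of Gaussian probability assignment.

**Proposition 1.** *The function $\Lambda$ is convex and smooth, $\nabla\Lambda$ takes values in $\mathcal X$, and*
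$$\Lambda(\theta)\ge s_{\mathcal X}(\theta),\qquad \Lambda(0)\le w,\qquad y^\top\nabla^2\Lambda(\theta)\,y\le3\|y\|_*^2. \tag{4}$$
*Consequently $\omega$ is closed and $1$-strongly convex with respect to $\|\cdot\|$, and $0\le\omega\le3w$ on $\mathcal X$.*

*Proof of Proposition 1.* Convexity follows from that of $Q$ and Hölder's inequality. For $x\in\mathcal X$,
$$e^{Q(\theta+g)}\ge e^{\langle\theta,x\rangle}\,e^{\langle g,x\rangle-|x|^2/2}.$$
The last factor has mean one, which gives the first inequality in (4). The second is the McMullen–Vitale inequality [10]: for compact $\mathcal X$,
$$\mathbb E\exp\max_{x\in\mathcal X}\{\langle g,x\rangle-|x|^2/2\}\le\exp\mathbb E\max_{x\in\mathcal X}\langle g,x\rangle .$$

For the third, let $\Pi$ be the Euclidean projection onto $\mathcal X$, and put
$$D(z)=\tfrac12|z-\Pi z|^2=\tfrac12|z|^2-Q(z).$$
Its gradient $\nabla D(z)=z-\Pi z$ is $1$-Lipschitz. Writing out the Gaussian integral gives
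$$\Lambda(\theta)=\ln\int e^{\langle\theta,z\rangle-D(z)}\,dz-\tfrac12|\theta|^2+\text{const}.$$
Let $Z$ have density proportional to $e^{\langle\theta,z\rangle-D(z)}$. Then $\nabla\Lambda(\theta)=\mathbb EZ-\theta$ and $\nabla^2\Lambda(\theta)=\operatorname{Cov}Z-I$. Integration by parts yields
$$\mathbb E\,\nabla D(Z)=\theta,\qquad \operatorname{Var}\langle y,\nabla D(Z)\rangle=\mathbb E\,y^\top\nabla^2D(Z)y\le|y|^2.$$
In particular $\nabla\Lambda(\theta)=\mathbb E\,\Pi Z\in\mathcal X$.

Since $\mathcal X$ has diameter $2$, we have $\operatorname{Var}\langle y,\Pi Z\rangle\le\|y\|_*^2$. Using $Z=\Pi Z+\nabla D(Z)$,
$$y^\top\nabla^2\Lambda(\theta)y\le(\|y\|_*+|y|)^2-|y|^2\le3\|y\|_*^2.$$
By the duality between smoothness and strong convexity, $\Lambda^*$ is $\frac13$-strongly convex with respect to $\|\cdot\|$. Finally, (4) gives $-w\le-\Lambda(0)\le\Lambda^*(x)\le0$ on $\mathcal X$. ∎

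*Proof of Theorem 2.* We follow the usual analysis of accelerated dual averaging [1, 13]. Put $r_t=\|z_t-z_{t-1}\|$ and $\Delta_t=G_t-f'(y_t)$. Strong convexity of $\Psi_{t-1}$ gives
$$\Psi_t(z_t)\ge\Psi_{t-1}(z_{t-1})+\tfrac\beta2r_t^2+t\big(\langle G_t,z_t\rangle+h(z_t)\big).$$
We sum over $t$ and use $\Psi_N(z_N)\le\Psi_N(x^*)$ and $0\le\omega\le3w$:
$$\sum_{t\le N}\Big[t\big(\langle G_t,z_t-x^*\rangle+h(z_t)-h(x^*)\big)+\tfrac\beta2r_t^2\Big]\le3\beta w. \tag{5}$$

Next, $x_t-y_t=(t/A_t)(z_t-z_{t-1})$ and $t^2\le2A_t$. By (1) and the convexity of $f$ and $h$,
$$A_t\phi(x_t)\le A_{t-1}\phi(x_{t-1})+t\big(f(x^*)+\langle f'(y_t),z_t-x^*\rangle+h(z_t)\big)+Lr_t^2+Mtr_t.$$
Substitute $f'(y_t)=G_t-\Delta_t$, and note that
$$-\langle\Delta_t,z_t-x^*\rangle\le\|\Delta_t\|_*r_t-\langle\Delta_t,z_{t-1}-x^*\rangle .$$
The last term has mean zero. Since $\beta\ge4L$,
$$Lr_t^2+t(M+\|\Delta_t\|_*)r_t-\tfrac\beta2r_t^2\le t^2(M+\|\Delta_t\|_*)^2/\beta.$$
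Summing and applying (5), we obtain
$$A_N\big(\mathbb E\phi(x_N)-\phi(x^*)\big)\le3\beta w+\frac{(M+\sigma)^2}\beta\sum_{t\le N}t^2.$$
The bounds $A_N\ge N^2/2$ and $\sum_t t^2\le NA_N$ and the choice of $\beta$ give (3). ∎

## 3 Comparison with Linear Objectives

In this section we choose coordinates in which the Euclidean unit ball is the ellipsoid of least volume containing the unit ball of $\|\cdot\|_*$. Then $|y|\le\|y\|_*$, so Section 2 applies. Let
$$R_N=\sup\Big\{\mathbb E\,s_{\mathcal X}\Big(\sum_{i=1}^N\varepsilon_iy_i\Big):\ \|y_i\|_*\le1\Big\}\le T\sqrt N.$$

**Theorem 3.** *For every $N\ge1$,*
$$R_N\ge\sqrt{N/2},\qquad \frac{R_N}{8N}\le\mathcal E_{\rm lin}(N)\le\frac{2T}{\sqrt N}. \tag{6}$$
*For $N\ge2d^2$,*
$$w\le\sqrt{2d/N}\,(R_N+d^2). \tag{7}$$

The proof of (7) uses two known results.

**Lemma 1** (John; see [14]). *In these coordinates there are at most $d^2$ vectors $y_i$ with $\|y_i\|_*=1$, and probabilities $p_i>0$, such that $\sum_ip_iy_iy_i^\top=I/d$.*

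**Lemma 2** ($L^1$ Berry–Esseen bound [15]). *A sum $S$ of $k$ random signs can be coupled with a standard normal variable $\gamma$ so that $\mathbb E|S-\sqrt k\,\gamma|\le1$.*

*Proof of Theorem 3.* Choose $y$ with $\|y\|_*=1$ and $s_{\mathcal X}(y)+s_{\mathcal X}(-y)=2$. Taking every $y_i=y$ gives $R_N\ge\mathbb E|\sum_i\varepsilon_i|\ge\sqrt{N/2}$ by Khintchine's inequality.

For the upper bound in (6), let $f(x)=\langle\theta,x\rangle$. Query one point $N$ times and minimize $\langle\bar G,x\rangle$, where $\bar G$ is the average answer. The expected error is at most $\mathbb E\,s_{\mathcal X}(\theta-\bar G)$. By symmetrization, this is at most $\frac2N\mathbb E\,s_{\mathcal X}(\sum_i\varepsilon_iG_i)\le2T/\sqrt N$.

For the lower bound, fix $y_1,\dots,y_N$ attaining $R_N$. Form the $8N$ vectors $\varepsilon_{i,l}y_i$, for $l\le8$, with independent signs. Let $\theta$ be their average, and let the oracle return one of them uniformly at random. Since $\mathbb E|\sum_{l\le8}\varepsilon_{i,l}|\ge2$, Jensen's inequality gives
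$$\mathbb E\,s_{\mathcal X}(-\theta)\ge\frac{2R_N}{8N}.$$
Even if it is told the sampled indices, a method sees at most $N$ of the signs, and its output $\hat x$ is independent of the others. Hence $\mathbb E\langle-\theta,\hat x\rangle\le R_N/(8N)$. Subtracting proves the lower bound.

To prove (7), take $y_i,p_i$ from Lemma 1 and put $k_i=\lceil Np_i/2\rceil$. Then $\sum_ik_i\le N/2+d^2\le N$. Let $(S_i,\gamma_i)$ be independent couplings from Lemma 2 with $k=k_i$. The Gaussian vector $\sum_i\sqrt{k_i}\gamma_iy_i$ has covariance at least $\frac N{2d}I$. Jensen's inequality and subadditivity of $s_{\mathcal X}$ therefore give
$$\sqrt{\frac N{2d}}\,w\le\mathbb E\,s_{\mathcal X}\Big(\sum_iS_iy_i\Big)+\sum_i\mathbb E\,s_{\mathcal X}(e_iy_i),\qquad e_i=\sqrt{k_i}\gamma_i-S_i.$$
The first term is at most $R_N$. Each $e_i$ is centered, so
$$\mathbb E\,s_{\mathcal X}(e_iy_i)=\tfrac12\mathbb E|e_i|\,\big(s_{\mathcal X}(y_i)+s_{\mathcal X}(-y_i)\big)\le1.$$
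This proves (7). ∎

*Proof of Theorem 1(a).* If $\mathbb E\|G\|_*^2\le1$, then (1) holds with $L=0$ and $M=\sigma=2$. Theorem 2 gives error at most $20\sqrt{w/N}$.

Put $\bar R=R_N/\sqrt N\ge1/\sqrt2$. For $N\ge2d^4$ we have $d^2\le R_N$, so (7) gives
$$w\le2\sqrt{2d}\,\bar R\le4\sqrt d\,\bar R^2.$$
The error is thus at most $40\,d^{1/4}\bar R/\sqrt N$. By (6), this is at most $320\,d^{1/4}\mathcal E_{\rm lin}(N)$. ∎

**Corollary 1.** *For every norm and every $\mathcal X$, there is a $1$-strongly convex function with range at most $5\sqrt d\,T$ on $\mathcal X$. Moreover, every square-integrable martingale difference sequence $(D_j)$ satisfies*
$$\mathbb E\,s_{\mathcal X}\Big(\sum_jD_j\Big)\le3\,d^{1/4}\sqrt T\,\Big(\sum_j\mathbb E\|D_j\|_*^2\Big)^{1/2}. \tag{8}$$

*Proof.* Letting $N\to\infty$ in (7) gives $w\le\sqrt{2d}\,T$, so the first claim follows from Proposition 1. For $\eta>0$, expanding $\Lambda$ along the martingale and using (4) gives
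$$\eta\,\mathbb E\,s_{\mathcal X}\Big(\sum_jD_j\Big)\le\mathbb E\,\Lambda\Big(\eta\sum_jD_j\Big)\le w+\tfrac32\eta^2\sum_j\mathbb E\|D_j\|_*^2.$$
Optimizing over $\eta$ gives (8). ∎

## 4 Normed Spaces with Small Type and No Good Prox-Function

Fix positive integers $n,m,q$ with $nm\le d$ and $d\ge2$, and put $b=\ln(2q)$. Reserve $n$ disjoint blocks of $m$ coordinates in $\mathbb R^d$, and write $x^{(j)}$ for block $j$ of $x$.

Consider the tree of strings of length at most $n$ over the alphabet $\{\pm1,\dots,\pm q\}$. To each string $v$ of length $j-1<n$, attach independent uniform unit vectors $u_{v,1},\dots,u_{v,q}$ in block $j$. Put $u_{v,-i}=-u_{v,i}$. For $v=(i_1,\dots,i_j)$, let
$$p(v)=u_{\emptyset,i_1}+u_{(i_1),i_2}+\dots+u_{(i_1,\dots,i_{j-1}),i_j},\qquad p(\emptyset)=0.$$
Let $\mathcal X$ be the convex hull of the Euclidean unit ball and all the points $\pm p(v)$. Let $\|\cdot\|$ be the norm with unit ball $\mathcal X$. Then
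$$\|y\|_*=\max\Big\{|y|,\ \max_v|\langle y,p(v)\rangle|\Big\}\le\sqrt n\,|y|. \tag{9}$$
Every $x\in\mathcal X$ has $|x^{(j)}|\le1$ for all $j$. For a vector supported in one block, both $\|\cdot\|$ and $\|\cdot\|_*$ equal the Euclidean norm.

**Theorem 4.** *Every $1$-strongly convex function on $\mathcal X$ has range at least $n/2$. With probability at least $3/4$,*
$$T\le C\big(\sqrt{\ln d}+\sqrt{nb/m}\big). \tag{10}$$

Random convex hulls analyzed by nets go back to Gluskin [16]. The idea specific to our proof is that, for any covariance, the troublesome paths can be confined to a subtree of polynomial size.

*Proof of Theorem 4.* For a $1$-strongly convex $\psi$ and a string $v$ of length less than $n$,
$$\tfrac12\big[\psi(p(v)+u_{v,1})+\psi(p(v)-u_{v,1})\big]\ge\psi(p(v))+\tfrac12.$$
Following the larger value down the tree proves the first claim.

For (10), call a pair $(v',v)$ a *segment* if $v'$ is a proper prefix of $v$. We identify it with the vector $s=p(v)-p(v')$. Its *nodes* are the proper prefixes of $v$ that extend $v'$, including $v'$ itself. Segments with no common node are called *disjoint*, and pairwise disjoint segments are independent. There are at most $2ne^{nb}\le K:=e^{3nb}$ segments.

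A segment is a sum of independent uniform unit vectors in distinct blocks. Hence, for fixed $z\neq0$ and $a>0$,
$$\Pr\big(|\langle z,s\rangle|>a|z|\big)\le2e^{-ma^2/2}. \tag{11}$$

Let $\mathcal N$ be a $1/\sqrt n$-net of the Frobenius unit ball of $d\times d$ matrices, with $|\mathcal N|\le(3\sqrt n)^{d^2}$. Put $t=5\sqrt{nb/m}$. For $H\in\mathcal N$, call a segment $s$ *heavy* if
$$\mathbb E_g\big(|\langle Hg,s\rangle|-t|Hg|\big)_+>1/K.$$
By (11) and $\mathbb E|Hg|\le1$, the left side has expectation at most $3e^{-mt^2/2}$. A given segment is therefore heavy with probability at most $3Ke^{-mt^2/2}$. The probability that some $H\in\mathcal N$ has $d^2$ pairwise disjoint heavy segments is at most
$$\big(3\sqrt n\cdot3K^2e^{-mt^2/2}\big)^{d^2}=\big(9\sqrt n\,e^{-6.5nb}\big)^{d^2}\le\tfrac14,$$
since $b\ge\ln2$. Assume from now on that this event does not occur.

Let $\sum_i\|y_i\|_*^2\le1$ and $H_0=(\sum_iy_iy_i^\top)^{1/2}$. Comparing signs with Gaussians gives
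$$\mathbb E\Big\|\sum_i\varepsilon_iy_i\Big\|_*\le\sqrt{\pi/2}\;\mathbb E\|H_0g\|_*.$$
By (9), $\|H_0\|_F\le1$ and $|H_0p(v)|\le1$ for every $v$. Choose $H\in\mathcal N$ within $1/\sqrt n$ of $H_0$. Then
$$\mathbb E\|(H_0-H)g\|_*\le1,\qquad |H^\top p(v)|\le2\quad\text{for all }v. \tag{12}$$

Take a maximal family of pairwise disjoint heavy segments for $H$. Let $P$ consist of the empty string and all prefixes of the endpoints of these segments. The set $P$ is closed under taking prefixes, contains every node of the family, and has at most $2d^3$ elements.

For $v\notin P$, let $v'$ be its longest prefix in $P$, and let $v''$ be the prefix that is one letter longer. Write
$$p(v)=p(v')+\big(p(v'')-p(v')\big)+\big(p(v)-p(v'')\big).$$
The middle term is a Euclidean unit vector. The last term is either zero or a segment with no node in $P$. By maximality, such a segment is not heavy. It follows that
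$$\|Hg\|_*\le\max_{v'\in P}|\langle Hg,p(v')\rangle|+(1+t)|Hg|+\sum_{s\text{ not heavy}}\big(|\langle Hg,s\rangle|-t|Hg|\big)_+.$$
By (12) and the Gaussian maximal inequality, the three terms have expectations at most $2\sqrt{2\ln(4d^3)}$, $1+t$ and $1$. This proves (10). ∎

**Corollary 2.** *For $d\ge2$ and $\sqrt{\ln d}\le a\le\sqrt d$, there is a norm on $\mathbb R^d$ whose unit ball has $T\le Ca$, and on which every $1$-strongly convex function has range at least $\sqrt d\,a/2$. Both bounds in Corollary 1 are sharp up to absolute constants for this norm.*

*Proof.* Apply Theorem 4 with $q=1$, $n=\lceil\sqrt d\,a\rceil$ and $m=\lfloor d/n\rfloor$. For (8), let $D_1,\dots,D_n$ be the increments of $p$ along a uniformly random path. They are martingale differences with $\sum_j\|D_j\|_*^2=n$. By (9), $\|\sum_jD_j\|_*\ge|\sum_jD_j|^2=n$. The right side of (8) is at most $Cn$. ∎

## 5 Proof of the Lower Bound for All Methods

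Theorem 4 limits the guarantees that a prox-function can provide. We now show that the same spaces are hard for every method.

**Theorem 5.** *Let $N\ge d$, $q=8Nd$ and $m\ge1024\,nb$. With probability at least $3/4$, the space of Section 4 satisfies*
$$\mathcal E_{\rm conv}(N)\ge\frac1{64}\sqrt{\frac nN}.$$

We combine a chain of affine functions [2], a wall inspired by the one of Bubeck et al. [17], and the random revealing of gradients used by Arjevani et al. [18]. The wall is steep, so the position of its boundary could disclose the hidden direction at a high signal-to-noise ratio. We prevent this by joining the wall and the chain smoothly.

Put $\zeta=1/(8\sqrt n)$. We first establish two lemmas.

**Lemma 3.** *With probability at least $3/4$, the following holds. For every string $v$ of length less than $n$ and every vector $a$ in the next block, fewer than $m$ indices $i\le q$ satisfy $|\langle u_{v,i},a\rangle|>\zeta|a|$.*

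*Proof.* Otherwise some signed sum of $m$ of the vectors $u_{v,i}$ has length greater than $m\zeta$. Its inner product with some point of a $\frac12$-net of the unit sphere then exceeds $m\zeta/2$. The net can be chosen with at most $5^m$ points.

For a fixed sum and a fixed point, this has probability at most $e^{-m^2\zeta^2/8}\le e^{-2mb}$. There are at most $e^{nb}$ strings and $e^{mb}$ signed choices. Since $b\ge2$ and $nb\le m/1024$, the total probability is at most
$$e^{nb+m\ln5-mb}\le e^{-m/3}\le\tfrac14.\qquad∎$$

Fix a space with this property. For a string $v^*$ of length $n$, let $u_1,\dots,u_n$ be the vectors along its path. Define
$$W_j(x)=\max\{\langle a,x\rangle:\ a\text{ supported in block }j,\ |a|\le1,\ |\langle a,u_j\rangle|\le\zeta\},$$
$$U(x)=\frac1{4\zeta}\max_jW_j(x)-1,\qquad V(x)=\max_j\Big\{-\langle u_j,x\rangle-\frac j{4n}\Big\},$$
$$F(x)=\max_{0\le\lambda\le1}\Big\{\lambda V(x)+(1-\lambda)U(x)-\frac{\lambda^2}8\Big\}.$$
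The function $F$ is convex. Its maximizing weight is $\lambda=\ell(V-U)$, where $\ell(s)=\min\{1,4s_+\}$.

To fix subgradients $U'$ and $V'$, take the smallest maximizing index $j$, and in $W_j$ take the maximizer of least Euclidean norm. Then $F'=\lambda V'+(1-\lambda)U'$ is a subgradient of $F$, and
$$\|V'\|_*=1,\qquad \|U'\|_*\le\frac1{4\zeta}=2\sqrt n.$$

Call block $j$ *quiet* at $x$ if $|\langle u_j,x\rangle|\le\zeta|x^{(j)}|$. In that case $W_j(x)=|x^{(j)}|$, and the chosen maximizer is $x^{(j)}/|x^{(j)}|$, or $0$ if $x^{(j)}=0$. Neither depends on $u_j$.

Let $\tilde V(x)$ be $V(x)$ with $\langle u_j,x\rangle$ replaced by $0$ in every quiet block. Put
$$\tilde\lambda=\ell(\tilde V-U),\qquad B(x)=(1-\tilde\lambda)U'(x).$$

**Lemma 4.** *Let $x\in\mathcal X$.*

1. *If block $n$ is quiet, then $F(x)-\min_{\mathcal X}F\ge1/4$.*
2. *We have $\|B(x)\|_*\le2\sqrt n$ and $\|F'(x)-B(x)\|_*\le2$.*
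3. *Suppose all blocks $j>r$ are quiet, where $r<n$. Then $B(x)$ is given by a formula involving only $x,u_1,\dots,u_r$, and $F'(x)$ by one involving only $x,u_1,\dots,u_{r+1}$.*

*Proof.* At $p(v^*)$ we have $W_j\le\zeta$ for all $j$, so $U\le-3/4$ and $V\le-1$. Hence $\min_{\mathcal X}F\le-3/4$. Also $F\ge\max\{U,V-1/8\}$ everywhere.

Suppose block $n$ is quiet. If $|x^{(n)}|\ge4\zeta$, then $U(x)\ge0$. Otherwise $V(x)\ge-4\zeta^2-1/4\ge-5/16$. In both cases $F(x)\ge-1/2$, which proves part 1.

For part 2, the bound on $B$ is immediate. On $\mathcal X$ we have $V,\tilde V\le1$. If $U\ge1$, then $\lambda=\tilde\lambda=0$ and $F'=B=U'$. If $U<1$, every quiet block has $|x^{(j)}|<8\zeta$, and so
$$|\langle u_j,x\rangle|<8\zeta^2=\frac1{8n}. \tag{13}$$
Therefore $|V-\tilde V|\le8\zeta^2$ and $|\lambda-\tilde\lambda|\le32\zeta^2$. This gives
$$\|F'-B\|_*\le\lambda+\frac{|\lambda-\tilde\lambda|}{4\zeta}\le1+8\zeta\le2.$$

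For part 3, the quantities $U$, $U'$ and $\tilde V$ do not involve the vectors of quiet blocks. This proves the claim for $B$, and for $F'$ when $U\ge1$. When $U<1$, (13) shows that term $r+1$ of $V$ strictly exceeds every later term. Thus $V$ and $V'$ are determined by the first $r+1$ terms. ∎

*Proof of Theorem 5.* Put $\rho=n/(4N)$ and $\alpha=\sqrt\rho/4$. Since $N\ge d\ge n^2$, we have $\rho\le1/n$. Take $f=\alpha F$ and
$$G(x,\xi)=\alpha\Big[B(x)+\frac\xi\rho\big(F'(x)-B(x)\big)\Big],\qquad \xi\sim\text{Bernoulli}(\rho).$$
This oracle is unbiased. By Lemma 4(2),
$$\big(\mathbb E\|G\|_*^2\big)^{1/2}\le\alpha\big(2\sqrt n+2/\sqrt\rho\big)\le1.$$

Choose $v^*$ uniformly at random, independently of $\xi_1,\dots,\xi_N$ and of the randomness of the method. Let $r_t=\min\{n,\xi_1+\dots+\xi_{t-1}\}$.

We define a simulated run of the method. If $r_t<n$, query $t$ is answered by the formulas of Lemma 4(3) with $r=r_t$, whether or not the later blocks are quiet. If $r_t=n$, it is answered by the true oracle. Let $\hat x_t$ be the $t$-th point of this run, with $\hat x_{N+1}$ its output.

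When $\xi_t=0$, the answer uses only $B$. By induction, given all the $\xi_i$ and the randomness of the method, $\hat x_t$ depends only on the first $r_t$ letters of $v^*$.

For $j>r_t$, condition also on the first $j-1$ letters. This fixes $\hat x_t$, while letter $j$ remains uniform. By Lemma 3, block $j$ fails to be quiet at $\hat x_t$ with probability at most $m/q$. A union bound over $t\le N+1$ and $j>r_t$ bounds the probability of any such failure by
$$(N+1)\,nm/q\le\tfrac14.$$
If there is no failure, Lemma 4(3) shows by induction that the simulated and true runs coincide.

Finally, Markov's inequality gives $\Pr(r_{N+1}=n)\le N\rho/n=1/4$. With probability at least $1/2$, block $n$ is therefore quiet at the true output. By Lemma 4(1), the expected error is at least
$$\frac\alpha8=\frac1{64}\sqrt{\frac nN}.$$
The same bound holds for some fixed $v^*$. ∎

*Proof of Theorem 1(b).* Set $q=8Nd$, so that $b=\ln(16Nd)\le6\ln N$. Put $n=\lfloor\sqrt{d/(2048b)}\rfloor$.

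If $n=0$, then $d/\ln N\le C$. The Euclidean norm, for which $T\le1$, then satisfies the claim by (6).

Otherwise let $m=\lfloor d/n\rfloor\ge1024\,nb$. With probability at least $1/2$, the conclusions of Theorems 4 and 5 both hold. Fix such a space. By (10) we have $T\le C\sqrt{\ln d}$, so (6) gives the bound on $\mathcal E_{\rm lin}(N)$. Since $n\ge c\sqrt{d/\ln N}$, Theorem 5 gives the bound on $\mathcal E_{\rm conv}(N)$. ∎
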